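# Brownian Motion Conditioned on a Small Hölder Norm of Order Close to One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lévy–Ciesielski truncations of a Brownian motion $W$ on $[0,1]$ are used to study the event that all increments, normalized by the modulus $t^\alpha$, are at most $r$. There is a non-explicit $\alpha_0<1/2$ such that, for $\alpha_0<\alpha<1/2$, the conditional law of $W/r$ converges as $r\to0$ to that of a nondegenerate, non-Gaussian process. In the same range, the probability of the event equals the known exponential factor times a regularly varying function. Both results rest on a covariance inequality for the truncated process which is uniform in the level of truncation.

## 1 Introduction

We describe a Brownian motion whose normalized increments are all unusually small. For $0<\alpha<1/2$ put
$$\|W\|_\alpha=\sup_{0\le s<t\le1}\frac{|W_t-W_s|}{(t-s)^\alpha}.$$
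Dobric and Marano [6] estimate the distribution of suprema of this kind, for Lévy's modulus, at levels which the supremum rarely exceeds. We consider the opposite end of the distribution, for the modulus $t^\alpha$. From their paper we take the plan of treating the piecewise-linear truncated process first. Section two reduces that process to a constrained Gaussian walk.

In section three we show that, for $\alpha$ near $1/2$, the constrained walk is almost Gaussian on any bounded range of scales. Section four controls the errors that accumulate over all scales. We find $\alpha_0<1/2$ such that, for every $\alpha\in(\alpha_0,1/2)$, there is a process $Y$ with
$$\mathbb P\big(W/r\in\cdot\;\big|\;\|W\|_\alpha\le r\big)\Longrightarrow \mathbb P(Y\in\cdot)\qquad(r\to0)$$
in $C[0,1]$ (Theorem 3). It satisfies
$$|Y_t-Y_s|\le|t-s|^\alpha,\qquad \mathbb E(Y_t-Y_s)^2\ge c_\alpha|t-s|^{2\alpha},$$
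so none of its increments is Gaussian. For the same $\alpha$ we prove in Theorem 4 that
$$\mathbb P(\|W\|_\alpha\le r)=\mathcal R(T)\,e^{-\lambda_\alpha T},\qquad T=r^{-2/(1-2\alpha)},$$
where $\mathcal R$ is regularly varying with a nonnegative index. We do not compute $\alpha_0$ or this index, and the range $\alpha\le\alpha_0$ remains open.

The closest earlier results are those of Baldi and Roynette [3] and Kuelbs and Li [8], which give
$$T^{-1}\ln\mathbb P(\|W\|_\alpha\le r)\to-\lambda_\alpha\in(-\infty,0).\tag{1}$$
This leaves a factor $e^{o(T)}$ undetermined and does not identify a conditional law. Conditional limits are known for constraints on additive functionals, such as the $L^2$ norm [2, 10], and there the limit is Markov. The Hölder constraint couples all pairs of times and stays active on every scale.

Our picture of a non-Gaussian limit branching from a Gaussian one comes from Wilson and Fisher [13]; see [1] for a rigorous instance. The proof, however, uses no perturbative expansion. We show that, for a slightly relaxed constraint, the variance of $W_1/r$ is monotone in $r$ and that its variation dominates that of the characteristic functional. We borrow cluster swapping from Sheffield [11], and the combination of rescaling with a Liouville theorem from regularity theory [12].

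**Remark 1.** The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence. A *scale* is one of $1,2,4,\dots$, and $\operatorname{osc}$ means maximum minus minimum. The decimal exponents below are not optimized.

## 2 The Lévy–Ciesielski Construction

With independent standard normal coefficients and the dyadic tent functions $\Lambda_{j,k}$,
$$W_t=tZ_o+\sum_{j\ge0}2^{-j/2}\sum_{k<2^j}\Lambda_{j,k}(t)Z_{j,k}.$$
By [5], $\|W\|_\alpha$ is equivalent to $|Z_o|\vee\sup2^{j(\alpha-1/2)}|Z_{j,k}|$. For that norm our problem is trivial, since the limit is a series with independent uniform coefficients. For the Hölder norm itself the coefficients interact.

The partial sum $W^n$ interpolates $W$ linearly at the points $i/N$, where $N=2^{n+1}$. As in [6, Lemma 1], only these nodes matter, because $|W^n_t-W^n_s|-r(t-s)^\alpha$ is convex on each cell of the grid. Put
$$S_i=\sqrt N\,W_{i/N},\qquad \omega(t)=bt^\alpha,\qquad b=rN^{1/2-\alpha}.\tag{2}$$
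Then $\|W^n\|_\alpha<r$ means that $|S_j-S_i|<\omega(j-i)$ for all $i<j$. From now on $0.49\le\alpha<1/2$ and $b\ge1$.

It helps to weaken the constraints near the two ends. Let $J=[p,q]$ be an interval of integers. An *edge* is a pair $i<j$ in $J$, and we set $d_{ij}=\max\{1,\min(i-p,q-j)\}$. A *system* on $J$ is a family of thresholds $\omega_{ij}$, nondecreasing under inclusion of $[i,j]$, such that
$$\omega(j-i)\le\omega_{ij}\le\omega(j-i)\max\{1,(j-i)/d_{ij}\}.$$
The lower bounds define the *strict* system and the upper bounds the *relaxed* system. The restriction of a system to a subinterval $B$ is a system. It is strict if $B$ is at distance at least $|B|$ from the ends of $J$.

The *slack* of an edge is $\omega_{ij}-|S_j-S_i|$, and a path is *admissible* if all slacks are positive. The law of a system is that of independent standard normal steps $X_i=S_i-S_{i-1}$ conditioned on admissibility. Any interval splits into edges with $j-i\le d_{ij}$, a bounded number of each dyadic size. Hence admissible paths satisfy
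$$|S_j-S_i|\le C\omega(j-i).\tag{3}$$

A *configuration* on a subinterval $I$ is an admissible path $\xi$ of the restricted system. Its extension by constants is admissible on $J$, so the conditional law $\mathbb P(\cdot\mid\xi)$ given $S=\xi$ on $I$ is defined for every $\xi$. When $I$ is a point, this is the unconditional law.

## 3 Local Behavior of the Conditioned Truncated Process

We first show that increments are typically far below their thresholds. We then deduce a local invariance principle which survives conditioning.

### 3.1 Preliminaries

We use three standard facts.

**(F1)** (See [4].) Log-concavity of laws is preserved by linear images, restriction to convex sets and weak limits. Under such a law, $t\mapsto\mathbb P(\Phi\le t)$ is log-concave for convex $\Phi$. A symmetric log-concave real variable $\eta$ satisfies $\mathbb P(|\eta|>t\|\eta\|_2)\le Ce^{-ct}$.

**(F2)** (See [7].) If nonnegative functions on $\mathbb R^d$ satisfy $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$, then $\int f_1\int f_2\le\int f_3\int f_4$. If $f_3=f_1$ and $f_4=f_2$ are probability densities, then $f_1$ is stochastically smaller than $f_2$. If all four coincide, the law is associated.

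**(F3)** (See [9].) Associated variables $\eta,\eta'$ satisfy
$$|\mathbb Ee^{i(s\eta+t\eta')}-\mathbb Ee^{is\eta}\,\mathbb Ee^{it\eta'}|\le|st|\operatorname{Cov}(\eta,\eta').$$

Any product of log-concave functions of the differences $S_j-S_i$ satisfies the hypothesis of (F2). Thus the heights are associated once one of them is fixed, and adjacent increments have nonpositive covariance.

Moreover, $\mathbb P(\cdot\mid\xi)$ increases stochastically with $\xi$ and commutes with adding constants. If $\xi$ and $\xi'$ vanish at a common point, they differ by at most $\operatorname{osc}\xi+\operatorname{osc}\xi'$. Comparing maxima and minima and averaging over $\xi'$, we get, for $I\subset H$,
$$\mathbb P(\operatorname{osc}_HS>2\operatorname{osc}\xi+4t\mid\xi)\le2\,\mathbb P(\operatorname{osc}_HS>t).\tag{4}$$

For given $(\alpha,b)$ and a scale $L$, let $V(L)$ be the supremum of $\operatorname{Var}(S_j-S_i)$ over all systems and all edges of length at most $L$. Put
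$$\sigma_L=\sqrt{V(L)},\qquad u_L=\omega(L)/\sigma_L,\qquad u_*=\inf_Lu_L.$$
The density of one step is the normal density times an even log-concave function, so $V(1)\le1$. The one-step system gives $V(1)\ge c$. By the sign of adjacent covariances,
$$V(L)\le V(2L)\le2V(L).\tag{5}$$

**Lemma 1.** *For every $U\ge1$ there is $\alpha_0<1/2$ such that $u_*\ge U$ whenever $\alpha>\alpha_0$ and $b\ge2U$.*

*Proof.* We claim that if $K$ is a large scale and $\alpha>1/2-1/K$, then $u_L\ge2U$ implies $u_{KL}\ge2U$.

Otherwise, for arbitrarily large $K$, some increment $\eta$ over at most $KL$ steps has variance
$$v>\omega(KL)^2/(2U)^2\ge K^{2\alpha}V(L).$$
Split it into at most $K$ consecutive increments $\eta_k$ with variances $v_k\le V(L)$. Then $v\le\sum v_k\le K^{1-2\alpha}v$, and $K^{1-2\alpha}\to1$. Applying (F3) at each junction gives
$$\Big|\mathbb Ee^{it\eta}-\prod_k\mathbb Ee^{it\eta_k}\Big|\le t^2\Big(\sum_kv_k-v\Big).$$
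By (F1) and Lyapunov's theorem, $\eta/\sqrt v$ is asymptotically standard normal. But $|\eta|/\sqrt v\le CU$ by (3), a contradiction.

Since $u_1\ge b$, the claim gives $u_{K^j}\ge2U$ for all $j$. By (5), intermediate scales lose at most a factor $K^{1/2-\alpha}\le2$. ∎

**Lemma 2.** *There is an absolute $U_0$ with the following property. Let $u_\ell\ge U_0$, $I\subset H$, $|H|\le16\ell$, $\operatorname{osc}\xi\le\omega(\ell)/8$ and $0<d\le\omega(\ell)/2$. Let $\Phi$ be the least slack among edges in $H$ of length at least $\ell$. Then*
$$\mathbb P(\Phi<d\mid\xi)\le C\frac d{\omega(\ell)}e^{-cu_\ell}.$$

*Proof.* Apply (F1) on a bounded number of equally spaced points of $H$, and (3) between them. This gives $\mathbb P(\operatorname{osc}_HS>\omega(\ell)/16)\le Ce^{-cu_\ell}$. By (4),
$$\mathbb P(\Phi<\omega(\ell)/2\mid\xi)\le Ce^{-cu_\ell}\le1/2.$$
The function $d\mapsto\ln\mathbb P(\Phi\ge d\mid\xi)$ is concave and vanishes at $0$. Interpolate between $0$ and $\omega(\ell)/2$. ∎

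### 3.2 Local Gaussian limits

Call $L$ *regular* if $u_*\ge U_0$ and $\sigma_{2\ell}\ge2^{0.49}\sigma_\ell$ for all scales $\ell<L$. In that case (F1) gives, in every system,
$$\|S_j-S_i\|_p\le C_p\big((j-i)/L\big)^{0.49}\sigma_L\qquad(0<j-i\le L).\tag{6}$$
By Kolmogorov's criterion, paths rescaled by $L$ in time and $\sigma_L$ in space are tight on bounded intervals. Their oscillations have bounded moments of every order.

**Theorem 1.** *Fix $R$. Consider a sequence of parameters $(\alpha,b)$, regular scales $L$ with $u_L\to\infty$, and systems. Let $I,B\subset H$ be subintervals such that $I$ and $B$ share no step, $|H|\le RL$ and $|B|\ge L/R$. Let $\xi$ be a configuration on $I$ with $\operatorname{osc}\xi\le R\sigma_L$. Under $\mathbb P(\cdot\mid\xi)$ the following hold.*

*(a) For fixed $\varepsilon>0$, with probability tending to one, every edge $[i,j]$ which meets $H$ and has length at least $\varepsilon L$ has slack greater than $\sigma_L/\varepsilon$.*

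*(b) Given all steps outside $B$, the law of the increment process of $S/\sigma_L$ on $B$ approaches that of a centered Gaussian walk with step variance $1/L$. The convergence is in probability, in the Prokhorov distance for the uniform norm.*

*Proof.* (a) For lengths of order $L$, the oscillation is $O(\sigma_L)$ in probability by (4) and (6), while $\omega(\varepsilon L)/\sigma_L\to\infty$. For lengths in $[\ell,2\ell)$ with $\ell\ge RL$, apply Lemma 2. The resulting probabilities sum to $O(1/u_L)$.

(b) Write $B=[k,k']$, and let $\mu_B$ be the law of the restricted system. Let $\varepsilon\to0$ so slowly that (a) still holds, and put
$$\mathcal O=\{\operatorname{osc}_BS<\sigma_L/(2\varepsilon)\}.$$
This event has probability tending to one under both $\mathbb P(\cdot\mid\xi)$ and $\mu_B$.

Changing the steps in $B$ within $\mathcal O$ changes each increment by less than $\sigma_L/\varepsilon$. So, with probability tending to one, the outside steps are such that edges of length at least $\varepsilon L$ impose no restriction within $\mathcal O$.

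The shorter edges that straddle $k$ impose a *wall*
$$h_-(j)<S_j-S_k<h_+(j)\qquad(k<j\le k+\varepsilon L).$$
Here $h_-<0<h_+$, because the thresholds are monotone. There is a similar wall at $k'$. Given $\mathcal O$, the conditional law is therefore $\mu_B(\cdot\mid\mathcal O)$ conditioned on two walls.

We show that a wall is negligible. Let $\nu$ be any law on $B$ whose density is a product of log-concave functions of differences and whose rescaled paths are tight. Let $\nu'$ be $\nu$ conditioned on the wall at $k$. Set $S_k=0$ and fix $h>0$.

By (F2), $\nu'$ is stochastically smaller than the law of $S+h\sigma_L$ under $\nu$, conditioned to be nonnegative on $[k,k+\varepsilon L]$. This conditioning has probability tending to one, by tightness. The analogous lower bound also holds. Letting $h\to0$ slowly, we can couple $S'\sim\nu'$ and $S^\pm\sim\nu$ so that
$$S^--h\sigma_L\le S'\le S^++h\sigma_L$$
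with probability tending to one. Any limit of the rescaled pair $(S^-,S^+)$ is ordered and has equal marginals, so its components coincide. Hence $\nu'$ and $\nu$ are asymptotically equal after rescaling.

Applying this once at each end shows that the conditional law in (b) is asymptotically $\mu_B$. It remains to identify $\mu_B$, and we may pass to subsequences. If $L$ is bounded, then $b\to\infty$ and $\mu_B$ tends to the law of the free walk. This holds for all systems, so $V(L)/L\to1$.

Suppose $L\to\infty$. By what we have proved, applied to subintervals, every limit process is continuous and symmetric and has independent increments. It is therefore Gaussian. We may assume that, for each $\delta=2^{-j}$, the endpoint variance of the strict system of length $\delta L$, divided by $V(L)$, converges to some $s_\delta$.

Every interval of rescaled length $\delta$ away from the ends then has variance $s_\delta$ in the limit. So the limit is Brownian, with a variance parameter $s$ which is the same for all sequences of systems. The definition of $V(L)$ gives $s\le1$. Systems which nearly attain $V(L)$ give $s\ge1$. ∎

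### 3.3 Consequences

**Corollary 1.** *There is an absolute $U_1$ such that the following hold when $u_*\ge U_1$.*

*(a) Every scale is regular. In particular, for $L\le L'$,*
$$(L'/L)^{0.49}\le\sigma_{L'}/\sigma_L\le(L'/L)^{1/2}.\tag{7}$$

*(b) In every system, $\operatorname{Var}(S_j-S_i)\ge V(L)/4$ if $L/2\le j-i\le L$.*

*(c) If $bL^{\alpha-1/2}\le1$, then $u_L\le C_\alpha$.*

*Proof.* By Theorem 1 and (6), for each $\eta>0$ there is $U(\eta)$ such that, if $L$ is regular and $u_L\ge U(\eta)$, then
$$\big|\operatorname{Var}(S_j-S_i)/V(L)-(j-i)/L\big|\le\eta\qquad(L/2\le j-i\le2L)$$
in every system. In particular $V(2L)\ge(2-\eta)V(L)$. Induction on $L$ gives (a) and (b).

Let $L_0$ be the first scale with $bL_0^{\alpha-1/2}\le1$. The strict system of length $L_0$ is obtained by conditioning on an event of probability at least $\mathbb P(\|W\|_\alpha<1/2)>0$. Its endpoint, divided by $\sqrt{L_0}$, thus has density at most $C_\alpha$. Hence $u_{L_0}\le C_\alpha$.

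Now take $\eta=2-2^{2\alpha}$. If $u_L\ge U(\eta)$ then $u_{2L}\le u_L$, and always $u_{2L}\le2u_L$. This proves (c). ∎

## 4 Global Behavior of Truncated Brownian Motion and Brownian Motion

Changing $r$ amounts to changing the variance of all $N$ steps. Each step influences a macroscopic observable by roughly $1/N$, so the size of the influence is borderline. We determine its sign instead.

### 4.1 Preliminaries

Consider the relaxed system on $J=[0,N]$, where $N$ is a scale and $u_*\ge U_1$. Fix a step $I_1=[x-1,x]$. Choose windows $I_1\subset I_2\subset I_4\subset\dots\subset I_N=J$ such that:

- $I_L$ has length $L$, and its endpoints are multiples of $\max(1,L/4)$;
- every point of $J\setminus I_{2L}$ is at distance greater than $L/4$ from $I_L$.

For $L\ge2$ and $I_L=[k,k+L]$, we start $I_{2L}$ at the largest multiple of $L/2$ not exceeding $k-L/4$, and shift it into $J$ if necessary.

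Let $\mathcal F_L$ be generated by the steps in $I_L$. Let $y_L$ be the increment over $I_L$ divided by $\sigma_L$, and let $w_L=1+\operatorname{osc}_{I_L}S/\sigma_L$. By (4), (6) and (7),
$$\mathbb E[w_{L'}^p\mid\mathcal F_L]\le C_p\big(1+(L/L')^{0.49}w_L\big)^p\qquad(L\le L').\tag{8}$$

Call an even function $f$ of the steps *$\theta$-small* if $|f|\le\theta$ and
$$|f(S)-f(S')|\le\frac\theta{N\sigma_N}\sum_i|S_i-S'_i|$$
whenever $S$ and $S'$ agree at $0$ and $N$. For such $f$ define
$$F=y_N^2+f-\mathbb E(y_N^2+f),\qquad g_L=\mathbb E[F\mid\mathcal F_L],\qquad a_L=\tfrac12\mathbb E[Fy_L^2],$$
$$M_L=\sup\frac{|g_L|}{w_L^4},\qquad M_L^*=\max_{L\le L'\le N}(L/L')^{1.2}M_{L'}.$$

In Lemmas 3–5, limits refer to an arbitrary sequence of choices of $(\alpha,b,N,x,f,L)$ along which $u_*\to\infty$ and $\theta\to0$. The statements are therefore uniform in these choices. Theorem 1 gives $a_N\to1$, and clearly $a_N\le CM_N$. Hence
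$$M_L^*\ge c(L/N)^{1.2}.\tag{9}$$

The first lemma says that a long edge with small slack rarely ends in a given window.

**Lemma 3.** *Fix $R$. For $2L\le L'<N$, let $\mathcal B_{L'}$ be the event that some edge joining $I_L$ to $I_{2L'}\setminus I_{L'}$ has slack less than $d=R\sigma_L$. If $\xi$ is a configuration on $I_{2L}$ with $w_{2L}\le R$, then*
$$\sum_{L'}(L'/L)^{1.2}\,\mathbb E[w_{2L'}^4;\mathcal B_{L'}\mid\xi]\to0.$$

*Proof.* Each term with $L'/L$ fixed tends to zero, by Theorem 1(a) and (8). It suffices to prove
$$\mathbb E[w_{2L'}^4;\mathcal B_{L'}\mid\xi]\le C_R(L/L')^{1.3}\qquad(L'/L\ge C_R).\tag{10}$$

Let $K$ be a large absolute scale. Let $\mathcal A_\ell$ be the event that, for one of the two signs, $\pm(S_v-S_x)\ge-2\sigma_\ell$ for all $v\in I_{K\ell}$. We claim that if $I_{K\ell}$ contains no end of $J$, then
$$\mathbb E[w_{K\ell}^4;\mathcal A_\ell\mid\mathcal F_\ell]\le K^{-0.9}w_\ell^4.\tag{11}$$
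If $w_\ell\ge K^{0.49}$, this follows from (8). Otherwise apply Theorem 1 to the two sides of $I_\ell$ in $I_{K\ell}$, each of length at least $K\ell/8$. A Gaussian walk with step variance at most one and total variance $K/8$ stays above $-h\le-1$ with probability at most $Ch/\sqrt K$. Thus $\mathbb P(\mathcal A_\ell\mid\mathcal F_\ell)\le Cw_\ell^2/K$ once $u_*$ is large. Hölder's inequality and (8) bound the left side of (11) by $C(w_\ell^2/K)^{0.95}$, which proves the claim.

Suppose an edge with ends $s\in I_L$ and $t$ realizes $\mathcal B_{L'}$.The edge has length between $L'/8$ and $2L'$. By (3), its threshold is at most $C\omega(L')$. Since the system is relaxed, the edge is therefore at distance at least $cL'$ from the ends of $J$. For $|v-s|\le cL'$, the formula for the thresholds then gives
$$|\omega_{vt}-\omega_{st}|\le C\omega(L')|v-s|/L'.$$
Using the constraint between $v$ and $t$, and taking the sign of $S_t-S_s$, we get
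$$\pm(S_v-S_s)>-d-C\omega(L')|v-s|/L'.$$
For $v\in I_{K\ell}$, the last term has size at most $CKu_{L'}(\ell/L')^{1/2}\sigma_\ell$. Also $d+|S_s-S_x|\le\sigma_\ell$ when $\ell\ge C_RL$. Consequently
$$\mathcal B_{L'}\subset\mathcal A_\ell\qquad\text{for }\ C_RL\le\ell\le cL'/u_{L'}^2.$$

Iterate (11) through this range, along scales in ratio $K$, ending at a scale $\ell_1$. If $\mathcal A\in\mathcal F_{\ell_1}$ is the intersection of the events used, then
$$\mathbb E[w_{\ell_1}^4;\mathcal A\mid\xi]\le C_R(u_{L'}^2L/L')^{0.9}.$$
If the range contains no scale, this holds trivially with $\ell_1=2L$ and $\mathcal A$ the sure event.

In both cases $\ell_1\le cL'$, so $\operatorname{osc}_{I_{\ell_1}}S\le\omega(L'/8)/8$ by (3). Lemma 2, Hölder's inequality, (7) and (8) give
$$\mathbb E[w_{2L'}^4;\mathcal B_{L'}\mid\mathcal F_{\ell_1}]\le C_R\,w_{\ell_1}^4\big((L/L')^{0.49}e^{-cu_{L'}}\big)^{0.9}.$$
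Since $0.9\cdot1.49>1.3$, the last two displays imply (10). ∎

The second lemma says that $g_L$ asymptotically depends only on the total increment over the window.

**Lemma 4.** *Fix $R$ and let $N/L\to\infty$. If $\xi,\xi'$ are configurations on $I_L$ with $w_L\le R$ and $y_L(\xi)-y_L(\xi')\to0$, then*
$$g_L(\xi)-g_L(\xi')=o(M_L^*).$$

*Proof.* **Step 1.** Let $\zeta,\zeta'$ be configurations on $I_{4L}$ with bounded $w_{4L}$. Assume that they agree outside $I_{2L}$ and at any end of $J$ in the window. In particular they agree at the endpoints of $I_{4L}$. We show that
$$g_{4L}(\zeta)-g_{4L}(\zeta')=o(M_L^*).\tag{12}$$

Let $A$ be the set of outside heights that are admissible with both $\zeta$ and $\zeta'$. Given $A$, the two conditional laws of these heights coincide.

Under $\mathbb P(\cdot\mid\zeta)$, split $A^c$ according to the first $L'\ge4L$ for which substituting $\zeta'$ violates an edge from $I_{2L}$ to $I_{2L'}\setminus I_{L'}$. Each piece is $\mathcal F_{2L'}$-measurable, so on it we may replace $F$ by $g_{2L'}$. Each piece also lies in the event $\mathcal B_{L'}$ of Lemma 3, applied at scale $2L$. Since
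$$|g_{2L'}|\le(2L'/L)^{1.2}M_L^*\,w_{2L'}^4,$$
that lemma gives $\mathbb E[F;A^c\mid\zeta]=o(M_L^*)$ and $\mathbb P(A^c\mid\zeta)\to0$. Therefore
$$g_{4L}(\zeta)=\mathbb E[F\mid\zeta,A]+o(M_L^*),$$
and likewise for $\zeta'$.

Substituting $\zeta'$ for $\zeta$ leaves $y_N$ unchanged and changes $f$ by $O(\theta(L/N)^{1.49})$. This is $o(M_L^*)$ by (9), which proves (12).

**Step 2.** Translate $\xi,\xi'$ so that they agree at one endpoint of $I_L$, choosing an end of $J$ if possible. Comparing both with $\xi\vee\xi'$, we may assume that $\xi\le\xi'$. By (8) and (12), it suffices to couple the conditional laws so that, with probability tending to one, the paths agree outside $I_{2L}$ and at the ends of $J$.

Take independent paths $S,S'$ with these laws, and put $D=S'-S$. For an edge $e=(i,j)$ not contained in $I_L$, let $\kappa_e(z)=\mathbf 1\{|z|<\omega_{ij}\}$, multiplied by $e^{-z^2/2}$ if $j=i+1$. Put
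$$p_e=\kappa_e(S_j-S_i)\,\kappa_e(S'_j-S'_i),\qquad q_e=\kappa_e(S'_j-S_i)\,\kappa_e(S_j-S'_i).$$
Given the paths, choose independent $\eta_e$ uniform on $(0,p_e)$, and call $e$ *open* if $\eta_e>q_e$. Let $\mathcal C$ consist of $I_L$ and all points joined to it by open edges.

The law of $(S,S',\eta)$ is uniform on $\{0<\eta_e<p_e\text{ for all }e\}$. Exchanging $S$ and $S'$ outside $\mathcal C$ interchanges $p_e$ and $q_e$ on the edges leaving $\mathcal C$, all of which are closed. It changes neither quantity on the other edges. So the exchange preserves both $\mathcal C$ and the law.

After the exchange, the second path has the law of $S'$ and equals the original $S$ outside $\mathcal C$. This is our coupling.

On each side where $I_L$ does not reach the end of $J$, consider the point $t\in J$ at distance $\lceil L/4\rceil$ from $I_L$. We must show that $\mathcal C$ is unlikely to reach or pass $t$.

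If $D_iD_j\le0$, then $q_e\ge p_e$ by log-concavity of $\kappa_e$. Hence $D\ge0$ on $\mathcal C$. The exchange reverses the sign of $D$ outside $\mathcal C$, so
$$\mathbb E[|D_t|;t\in\mathcal C]=\mathbb ED_t.$$
By Theorem 1 and (8), $\mathbb ED_t=o(\sigma_L)$ and $D_t/\sigma_L$ is asymptotically normal and nondegenerate. Thus $\mathbb P(t\in\mathcal C)\to0$.

An edge $(i,i+1)$ is closed with conditional probability at most $e^{-D_iD_{i+1}}$, and $\sigma_L\ge cL^{0.49}$. By tightness, the probability that all unit edges within distance $\varepsilon L$ of $t$ are open is asymptotically as close to one as we wish, if $\varepsilon$ is small.

On this event, if $t\notin\mathcal C$, the cluster can pass $t$ only through an open edge of length at least $\max(2,\varepsilon L)$ with an end $i\in I_{2L}$. Such an edge has $q_e=0$. Its slack in $S$ or in $S'$ is then at most $|D_i|$, and $\max_{I_{2L}}|D|=O(\sigma_L)$ in probability. By Theorem 1(a), the probability that such an edge exists tends to zero. ∎

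**Lemma 5.** *We have $M_L\le|a_L|+o(M_L^*)$. If $L<N$, we also have $a_{2L}=2a_L+o(M_L^*)$.*

*Proof.* We may pass to subsequences. We claim that there is a number $a$ such that, for every fixed scale $m$ with $mL\le N$,
$$g_{mL}/M_L^*-a\,m\,(y_{mL}^2-1)\to0\tag{13}$$
uniformly on sets where $w_{mL}$ is bounded.

If $N/L$ is bounded, then $M_L^*$ is bounded above and away from zero. In that case Theorem 1 gives $g_{mL}=(mL/N)(y_{mL}^2-1)+o(1)$ directly.

Suppose $N/L\to\infty$. Evaluate $g_{mL}/M_L^*$ at the linear configuration with total increment $z\sigma_L$. By Lemma 4, along a subsequence these functions converge locally uniformly to continuous even functions $G_m(z)$. The same lemma shows that $G_m(\sqrt m\,y_{mL})$ approximates $g_{mL}/M_L^*$ wherever $w_{mL}$ is bounded.

The definition of $M_L^*$, the martingale property, Theorem 1 and (8) give, for $m<m'$ and a standard normal $Z$,
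$$|G_m(z)|\le m^{1.2}\Big(1+\frac{|z|}{\sqrt m}\Big)^4,\qquad G_m(z)=\mathbb EG_{m'}\big(z+\sqrt{m'-m}\,Z\big),$$
together with $\mathbb EG_m(\sqrt m\,Z)=0$.

Differentiating the Gaussian kernel three times gives $G_m'''(z)=O\big((m')^{1.2-1.5}\big)$. Letting $m'\to\infty$, we see that $G_m$ is an even polynomial of degree at most two. The two identities now force $G_m(z)=a(z^2-m)$, with $a$ independent of $m$. This proves (13).

By (13) and uniform integrability, $a_{mL}/M_L^*\to am$. This gives the second assertion. It also gives $|g_L|/w_L^4\le|a_L|+o(M_L^*)$ on $\{w_L\le R\}$, for every fixed $R$.

On $\{w_L>R\}$, (8) yields
$$|g_L|/w_L^4\le CM_L^*\,m^{1.2}\big(R^{-4}+m^{-1.96}\big).$$
If $N/L\to\infty$, this is an arbitrarily small multiple of $M_L^*$ when first $m$ and then $R$ are chosen large. If $N/L$ is bounded, use $|g_L|\le Cw_L^2$ instead. ∎

### 4.2 Global limits

We first prove the covariance inequality for the truncated process, and then pass to Brownian motion.

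**Theorem 2.** *There are absolute constants $U_2\ge U_1$ and $\theta>0$ such that the following holds. In the relaxed system on $[0,N]$, with $N$ a scale and $u_*\ge U_2$, every $\theta$-small $f$ and every step satisfy*
$$|\operatorname{Cov}(f,X_x^2)|\le\operatorname{Cov}(y_N^2,X_x^2).$$

*Proof.* Choose the constants so that $a_N>0$ and the errors in Lemma 5 are at most $0.1M_L^*$ at every scale. We prove by downward induction that $M_L^*\le2a_L$. For $L=N$ this follows from $M_N\le a_N+0.1M_N$.

Assume it for $2L$. Then $0\le a_{2L}\le2a_L+0.1M_L^*$, and so $|a_L|\le a_L+0.1M_L^*$. Therefore
$$M_L^*=\max\{M_L,\,2^{-1.2}M_{2L}^*\}\le\max\{a_L+0.2M_L^*,\;2^{0.8}a_L+0.1M_L^*\}.$$
Since $2^{0.8}<1.8$, the induction closes.

In particular $a_1\ge0$, that is, $\operatorname{Cov}(y_N^2+f,X_x^2)\ge0$. The same holds for $-f$. ∎

The next lemma lets us restore the constraints at the ends. For a function $\chi(s,t)\in[(t-s)^\alpha,\infty]$ on a compact time interval, let $Q_r^\chi$ be the law of $Y=W/r$ conditioned on $|Y_t-Y_s|\le\chi(s,t)$ for all $s<t$.

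These laws and their weak limits are symmetric and log-concave, so their supports contain $0$. By (F1), the unit ball of any continuous seminorm then has positive measure and null boundary. Hence:

$(*)$ *If $Q_r^\chi$ converges weakly, then the probability of such a ball has a positive limit, and the laws conditioned on the ball converge weakly.*

Symmetric laws are determined by the expectations of the functionals $\Psi(Y)=\cos\int\psi(t)Y_t\,dt$, with $\psi$ continuous.

**Lemma 6.** *Suppose that the constraints $\chi$ imply $|Y_t-Y_s|\le C(t-s)^\alpha$. Let $(t-s)^\alpha\le\chi'\le\chi$, and let $\mathcal T$ be a finite set of times such that $\operatorname{dist}([s,t],\mathcal T)\le t-s$ whenever $\chi'(s,t)\ne\chi(s,t)$.*

*(a) If $\chi'=\chi$ for $t-s\ge\rho$, then $|Q_r^\chi(\Psi)-Q_r^{\chi'}(\Psi)|\le C_{\psi,\mathcal T}\,\rho^\alpha$ for all $r$.*

*(b) If $Q_r^\chi$ converges weakly as $r\to0$, so does $Q_r^{\chi'}$.*

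*Proof.* (a) Add the implied Hölder bound to the constraints. Each conditioning event is a decreasing limit of events involving finitely many times, so we may work on a finite set of times containing $\mathcal T$.

The constraints differ only inside the intervals $[\tau-2\rho,\tau+2\rho]$, $\tau\in\mathcal T$. Change them in one interval at a time, subtracting $Y_\tau$ from the path. Any two configurations on that interval differ by at most $h=C\rho^\alpha$, and the conditional laws outside it follow the same rule.

By (F2), the two laws can be coupled so that $Y\le Y'+h$. Both are centered, so $\mathbb E|Y_t-Y'_t|\le2h$ for every $t$. This gives (a).

(b) Let $\chi_\rho$ equal $\chi'$ for $t-s\ge\rho$, and $\chi$ otherwise. By $(*)$, $Q_r^{\chi_\rho}$ converges for each $\rho$. By (a), $Q_r^{\chi'}(\Psi)$ is then Cauchy as $r\to0$. The Hölder bound gives tightness. ∎

From now on, $\alpha_0\in[0.49,1/2)$ is the number supplied by Lemma 1 for $U=U_2$.

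**Theorem 3.** *Let $\alpha_0<\alpha<1/2$. As $r\to0$, the law of $W/r$ given $\|W\|_\alpha\le r$ converges weakly in $C[0,1]$. The limit $Y$ has a symmetric log-concave law and satisfies*
$$\|Y\|_\alpha\le1,\qquad \mathbb E(Y_t-Y_s)^2\ge c_\alpha|t-s|^{2\alpha}\qquad(s,t\in[0,1]).$$
*In particular, $Y_t-Y_s$ is not Gaussian for any $s\ne t$.*

*Proof.* Let $r\le1$, define $b$ by (2), and take $N$ so large that $b\ge2U_2$. In the relaxed system, let $Y^N$ be the linear interpolation of $Y^N_{i/N}=S_i/\omega(N)$. The variables $X_i/b$ have density proportional to $\exp(-b^2\sum z_i^2/2)$ on a polytope which does not depend on $b$. Thus, for bounded $\Phi$,
$$\frac{d}{d\ln r}\,\mathbb E\Phi(Y^N)=-\sum_x\operatorname{Cov}\big(\Phi(Y^N),X_x^2\big).$$

The function $\theta\Psi(Y^N)/(1+\|\psi\|_\infty)$ is $\theta$-small. Also $y_N=u_NY^N_1$, with $u_N\le C_\alpha$ by Corollary 1(c). Theorem 2 therefore gives
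$$\Big|\frac d{dr}\,\mathbb E\Psi(Y^N)\Big|\le-C_{\alpha,\psi}\,\frac d{dr}\,\mathbb E(Y_1^N)^2.\tag{14}$$

As $N\to\infty$ with $r$ fixed, the law of $Y^N$ converges to $Q_r^\chi$, where
$$\chi(s,t)=(t-s)^\alpha\max\Big\{1,\frac{t-s}{\min(s,1-t)}\Big\}.$$
Indeed, the constraints on edges avoiding $0$ and $N$ decrease to the constraints $\chi$, which hold with positive probability. The remaining constraints fail with unconditioned probability at most $2\sum_{k\ge1}\mathbb P(|Z|\ge bk^{1/2+\alpha})\to0$.

Put $v(r)=Q_r^\chi(Y_1^2)$. Integrating (14) and letting $N\to\infty$, we obtain
$$|Q_{r'}^\chi(\Psi)-Q_r^\chi(\Psi)|\le C_{\alpha,\psi}\big(v(r')-v(r)\big)\qquad(0<r'<r\le1).$$
So $v$ is monotone. By (3), it is bounded and the laws $Q_r^\chi$ are tight. Hence $Q_r^\chi$ converges as $r\to0$. Lemma 6(b), with $\chi'=(t-s)^\alpha$ and $\mathcal T=\{0,1\}$, gives the asserted convergence.

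Finally, apply Corollary 1(b) and (c) to the strict system. For fixed $s<t$ and all small $r$, the conditional variance of $(W_t-W_s)/r$ is at least $c_\alpha(t-s)^{2\alpha}$. The increments are bounded, so this passes to the limit. ∎

### 4.3 Consequences

Let $P(T)$ be the probability that $|W_t-W_s|\le|t-s|^\alpha$ for all $s,t\in[0,T]$. By scaling, $P(T)=\mathbb P(\|W\|_\alpha\le r)$ with $T=r^{-2/(1-2\alpha)}$. Theorem 3 allows us to sharpen (1).

**Theorem 4.** *Let $\alpha_0<\alpha<1/2$. There are $\gamma=\gamma(\alpha)\in[0,\infty)$ and a slowly varying function $\mathcal L$ such that*
$$\mathbb P(\|W\|_\alpha\le r)=T^\gamma\mathcal L(T)\,e^{-\lambda_\alpha T},\qquad T=r^{-2/(1-2\alpha)}.$$

*Proof.* **Step 1.** Fix $t_1,t_2,t_3>0$. We show that
$$\frac{P((t_1+t_2+t_3)T)\,P(t_2T)}{P((t_1+t_2)T)\,P((t_2+t_3)T)}\tag{15}$$
has a limit in $(0,\infty)$ as $T\to\infty$.

Take consecutive intervals of lengths $t_1,t_2,t_3$, with junctions $\tau_1,\tau_2$. Call a path *Hölder* on an interval if its $\alpha$-Hölder constant there is at most one. Let $Q$ be the law of $W/r$ conditioned to be Hölder on each of the three pieces. The pieces are independent, so $Q$ converges by Theorem 3.

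Let $H_1,H_2,H$ be the events that the path is Hölder on the first two pieces, on the last two, and on all three. For small $\rho$, let $E_i$ be the event that it is Hölder on $[\tau_i-\rho,\tau_i+\rho]$. Then (15) equals
$$\frac{Q(H)}{Q(H_1)Q(H_2)}=\frac{Q(H\mid E_1\cap E_2)}{Q(H_1\mid E_1)\,Q(H_2\mid E_2)}\cdot\frac{Q(E_1\cap E_2)}{Q(E_1)Q(E_2)}.$$

The three conditional laws converge by Lemma 6(b). Under them, the events $H,H_1,H_2$ only add constraints on intervals of length at least $\rho$. By $(*)$, the first factor has a limit in $(0,\infty)$ for each $\rho$.

It now suffices to show that the second factor, call it $\Gamma$, satisfies
$$\lim_{\rho\to0}\limsup_{r\to0}|\ln\Gamma|=0,\tag{16}$$
since the logarithm of (15) is then Cauchy.

As before, approximate by finitely many times, including $\tau_1$ and $\tau_2$. Let $\pi_0,\pi_1,\pi_2,\pi_{12}$ be the densities of $Y_{\tau_2}-Y_{\tau_1}$ under $Q$ and under $Q$ given $E_1$, $E_2$ and $E_1\cap E_2$. Put $h=2\rho^\alpha$.

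Consider one path with values $(0,h)$ at $(\tau_1,\tau_2)$ and a second with values $(h,0)$, both Hölder on each piece. The first lies below the second within distance $\rho$ of $\tau_1$, and above it within distance $\rho$ of $\tau_2$. Hence:

- if the first path lies in $E_1\cap E_2$, then their minimum lies in $E_1$ and their maximum in $E_2$;
- if the first lies in $E_1$ and the second in $E_2$, then their minimum lies in $E_1\cap E_2$.

The integral inequality in (F2), applied in these two situations, gives
$$\frac{\pi_1(h)\,\pi_2(-h)}{\pi_{12}(0)\,\pi_0(0)}\le\Gamma\le\frac{\pi_1(0)\,\pi_2(0)}{\pi_{12}(h)\,\pi_0(-h)}.$$

Refine the set of times, then let $r\to0$, and then $\rho\to0$. By Lemma 6(a) and Theorem 3, all four laws tend to the same nondegenerate symmetric log-concave law. Weak convergence of log-concave laws implies locally uniform convergence of their densities in the interior of the limiting support. Both bounds therefore tend to one, which proves (16).

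**Step 2.** Put $\phi(T)=\ln P(T)+\lambda_\alpha T$ and $\Delta(T)=\phi(2T)-\phi(T)$. By (1), both are $o(T)$.

Step 1 with $(t_1,t_2,t_3)=(2,1,1)$ and $(1,1,1)$ shows that
$$\phi(4T)-\phi(3T)-\Delta(T)\qquad\text{and}\qquad\phi(3T)-\phi(2T)-\Delta(T)$$
converge. So does their sum, $\Delta(2T)-2\Delta(T)$. Hence
$$\Delta(T)=-\sum_{j\ge0}2^{-j-1}\big(\Delta(2^{j+1}T)-2\Delta(2^jT)\big)$$
converges.

For $z>1$, the choices $(z-1,1,1)$ and $(z-1,2,z-1)$ now show that
$$\phi((z+1)T)-\phi(zT)\qquad\text{and}\qquad\phi(2zT)+\phi(2T)-2\phi((z+1)T)$$
converge. Adding twice the first expression to the second gives $\Delta(zT)+\Delta(T)+\phi(T)-\phi(zT)$.

Thus $\phi(zT)-\phi(T)$ has a finite limit for every $z>1$. The measurable function $e^\phi$ is therefore regularly varying, with some index $\gamma$. Finally, $P(kT)\le P(T)^k$ for integers $k$, so $\phi(T)\ge\phi(kT)/k\to0$. Hence $\phi\ge0$ and $\gamma\ge0$. ∎
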